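\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\wh}{\widehat}
\newcommand{\bs}{\bar\sigma}
\newcommand{\Sample}{\mathsf{Sample}}
\title{Gaussian Envelopes Characterize the Complexity of\\ Diffusion Posterior Sampling}
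\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a likelihood, how many evaluations of a score network are needed to sample the posterior when the prior is arbitrary? We answer this for every likelihood with Lipschitz logarithm on a bounded domain, including nonlinear measurements, non-Gaussian noise and fixed rewards. Up to polynomial factors and polynomial changes in accuracy, the answer is the size of the smallest \emph{Gaussian envelope}: a random mixture of isotropic Gaussians that dominates the likelihood without much excess mass. One rejection sampler is therefore optimal among all adaptive algorithms. For inverse problems we prove a parallel characterization under $L^2$ score error. For linear measurements we compute the exponent by reverse water-filling on the spectrum. For inpainting half of the pixels at high signal-to-noise ratio, the optimal cost is the square root of the cost of rejection sampling from the prior. The lower bounds use no hardness assumption, and they persist when the prior is noised.
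\end{abstract}

\section{Introduction}

A diffusion model stores a distribution $p$ through the scores of its Gaussian smoothings, and these scores suffice to sample $p$ in polynomial time \citep{chen}. Inpainting, deblurring and reward alignment ask for more. A potential $R_y$ arrives at inference time, and without retraining one wants a sample from
\begin{equation}\tag{Posterior}
\mu_y(dx)\ \propto\ p(dx)\,L_y(x),\qquad L_y=e^{-R_y}.
\end{equation}

For unrestricted priors, this task is understood only for particular likelihoods. Denoising is easy, and so are linear rewards and convex rewards of a few linear features \citep{bruna,mrra,mrrb}. Certain linear measurements are hard under complexity assumptions \citep{gupta,bruna,mrra}. \citet{parulekar} ask how far the prior's scores can take us under minimal assumptions, and propose the posterior of a noised prior as an attainable target. Missing from this picture is a rule that takes a likelihood and returns its cost. This paper gives such a rule.

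\textbf{Contributions.} We attach to each likelihood a number $N$, the size of its smallest Gaussian envelope (Definition~\ref{def:env}). The definition mentions neither priors nor algorithms.
\begin{enumerate}
\item[a.] With uniformly accurate scores, $N\cdot\poly$ queries suffice for every prior, and $N/\poly$ are necessary (Theorems~\ref{thm:upper} and~\ref{thm:lower}). So for no likelihood can guidance, annealing, particles or Markov chains beat Algorithm~\ref{alg} by more than a polynomial factor, in the worst case over priors.
\item[b.] With scores that are accurate only in $L^2$, an inverse problem needs polynomially many queries exactly when it has a \emph{calibrated} envelope of polynomial size (Corollary~\ref{cor:dich}).
\item[c.] For $y=Ax+\xi$, the exponent $\log N$ is governed by the logarithm of the number of balls needed to cover the posterior ellipsoid, where each ball has the same volume as the ellipsoid (Theorem~\ref{thm:linear}). This gives an explicit algorithm, a spectral criterion for tractability, and the exact exponent of inpainting. It also shows that noising the prior does not remove the exponential cost.
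\end{enumerate}

\textbf{Notation:} $\BB$ is the closed unit ball of $\R^d$ and $\Pi$ is the projection onto it. We write $\gamma_\Sigma$ for the density of $\mathcal N(0,\Sigma)$, $\gamma_v=\gamma_{vI}$, and $\xi,\xi'$ for independent standard Gaussians. We write $p(f)=\int f\,dp$. The norm $\|\cdot\|$ is the total variation norm for measures and the operator norm for matrices. The letters $c,C,C'$ denote positive absolute constants that may change from line to line.

\subsection{Related Works}

\textbf{Posterior samplers:} Guidance \citep{chung} is widely used but biased. Particle, splitting and DDIM-type methods have asymptotic guarantees \citep{wu,xuchi,jiao}. Polynomial bounds are known under conditions on the prior, such as bounded susceptibility \citep{bruna}, local log-concavity \citep{xgp} and sparsity \citep{lee}.

The closest work is \citet{mrrb}. With exact scores, they sample convex low-dimensional rewards by rejection from a mixture of linear tilts. Algorithm~\ref{alg} follows their template. We add curvature, randomized envelopes, averaging over $y$, and score errors, whose effect they leave open. Our main contribution is the converse: \emph{every} sampler yields an envelope.

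\textbf{Hardness:} \citet{gupta} use one-way functions, while \citet{bruna} and \citet{mrra} reduce from NP-hard problems. Each constructs a hard likelihood, whereas our lower bound applies to a given one. \citet{xp} use random codebooks to prove query lower bounds for unconditional sampling. Our proof also uses random codebooks, along with a minimax argument in the style of \citet{yao} and the notion of heavy queries from \citet{ir}. The linear case adapts the covering and tilted-information arguments of rate-distortion theory \citep{cover,kv}. Remark~\ref{rem:source} discusses the guarantee stated by \citet{parulekar}.

\section{Background}

\textbf{Tilts:} Let $p$ be a law on $\BB$. For $q=(\theta,t)\in\R^d\times[0,\infty)$ define
\[
g_q(x)=e^{\langle\theta,x\rangle-t|x|^2/2},\qquad Z_p(q)=p(g_q),\qquad p^q=\frac{g_q\,p}{Z_p(q)},\qquad m_p(q)=\E_{p^q}X .
\]
Since $\gamma_{1/t}(z-x)=\gamma_{1/t}(z)\,g_{(tz,t)}(x)$, the $g_q$ are the likelihoods of denoising problems. By Tweedie's formula, the score of $p*\gamma_{1/t}$ at $z$ is $t(m_p(tz,t)-z)$. A score network is thus an approximation of $m_p$.

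Let $\T_B=\{|\theta|\le B,\ 0\le t\le B\}$, where always $B\ge1$, and let $\Gamma(dq)=\gamma_t(\theta)\,d\theta\,dt$. For $X\sim p$, the vector $tX+\sqrt t\,\xi$ has density $Z_p(\theta,t)\gamma_t(\theta)$. So $Z_p\,d\Gamma$ describes the inputs seen in training.

\textbf{Oracles:} An oracle of \emph{range} $B$ is a measurable map $\wh m:\T_B\to\R^d$. For $0<\eta\le1$, we call it
\begin{align*}
&\text{\emph{uniformly $\eta$-accurate} if}&&\sup_{\T_B}|\wh m-m_p|\le\eta,\\
&\text{\emph{$\eta$-accurate in $L^2$} if}&&\frac1B\int_{\T_B}|\wh m-m_p|^2\,Z_p\,d\Gamma\le\eta^2 .
\end{align*}
The first condition models the true score at finite precision. The second bounds the excess denoising loss, and is implied by the first.

\textbf{Sampling a tilt:} If $X\sim p^{(\theta,t)}$ and $W$ is an independent Brownian motion, then $\theta_s=\theta+sX+W_s$ solves
\begin{equation}\label{eq:loc}
d\theta_s=m_p(\theta_s,t+s)\,ds+dW'_s
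\end{equation}
for another Brownian motion $W'$ \citep{eldan,eam}. This is the reverse diffusion in different coordinates. The routine $\Sample(q)$ runs the Euler scheme for \eqref{eq:loc} with step $h$ up to time $T$, and returns $\Pi((\theta_T-\theta_0)/T)$. It uses the drift $\Pi\wh m$ inside the oracle's range and $0$ outside it.

\subsection{Posterior Sampling}

We treat two settings together. In an \emph{inverse problem}, $y\mapsto L_y(x)$ is a probability density with respect to a $\sigma$-finite measure $dy$, for each $x\in\BB$. The observation $Y$ has density $p(L_y)$. For a \emph{reward}, $y$ takes a single value, of mass one, and $L_y$ is not normalized. Put
\[
w(x)=\int L_y(x)\,dy,\qquad K_y=L_y/w .
\]
Thus $w\equiv1$ for an inverse problem and $K\equiv1$ for a reward.

Let $\mathsf d_\tau(\mu,\mu')$ be the infimum of $\PP(|X-X'|>\tau)$ over couplings of $\mu$ and $\mu'$, as in \citet{gupta}. Fix a domain $\X\subseteq\BB$.

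\begin{definition}
A \emph{$(\tau,\epsilon)$-sampler with $Q$ queries}, for one of the two classes of oracles, is a randomized algorithm that receives $y$, makes at most $Q$ adaptive queries, and outputs $\wh X$. For every prior $p$ on $\X$ and every oracle for $p$ in the class, it must satisfy $\E_Y\,\mathsf d_\tau(\Law(\wh X\mid Y),\mu_Y)\le\epsilon$. We always take $Q\ge1$.
\end{definition}
The algorithm knows $\X$ and $L$. Our lower bounds allow it unlimited computation.

\section{Gaussian Envelopes for Posterior Sampling}

If $G$ is a positive combination of the functions $g_q$, then $pG$ is a mixture of tilts and can be sampled. It is a useful proposal when $G$ dominates $L_y$ and is not much larger on average.

\begin{definition}\label{def:env}
An \emph{$(N,B,\epsilon)$-envelope} assigns to each $y$, measurably, a random function
\[
G_y=\sum_{j\le N}c_j\,g_{q_j},\qquad c_j\ge0,\quad q_j\in\T_B,
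\]
such that for every $x\in\X$,
\begin{align}
\int K_y(x)\,\PP\big(G_y(x)<L_y(x)\big)\,dy&\le\epsilon,\tag{Cover}\label{eq:cover}\\
\int\E\,G_y(x)\,dy&\le N\,w(x).\tag{Mass}\label{eq:mass}
\end{align}
For an inverse problem, the envelope is \emph{calibrated} if also $\int\E\sum_jc_j\delta_{q_j}\,dy\le N\,\Gamma$ as measures.
\end{definition}

The $c_j$ and $q_j$ may depend on $y$. For a reward, the conditions read $\PP(G(x)\ge L(x))\ge1-\epsilon$ and $\E G(x)\le NL(x)$. Calibration says that, averaged over $y$, the tilts carrying the weight are at most $N$ times more frequent than in training.

\begin{algorithm}[h]
\caption{Envelope Sampling}\label{alg}
\begin{algorithmic}[1]
\REQUIRE observation $y$, an $(N,B,\epsilon)$-envelope, an oracle $\wh m$
\STATE Draw $G=G_y=\sum_jc_jg_{q_j}$. This makes no queries.
\STATE For each $j$, compute an estimate $\wh Z_j$ of $Z_p(q_j)$ (Appendix~\ref{app:upper}).
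\FOR{$\lceil4N\epsilon^{-1}\log(1/\epsilon)\rceil$ rounds}
\STATE Draw $j$ with probability proportional to $c_j\wh Z_j$, and set $\wh X=\Sample(q_j)$.
\STATE With probability $\min\{1,L_y(\wh X)/G(\wh X)\}$, return $\wh X$.
\ENDFOR
\STATE Return $0$ if no round accepted, or if $G=0$.
\end{algorithmic}
\end{algorithm}

\textbf{A note on the cost:} The weights are computed once. The number of terms and the number of rounds therefore add rather than multiply. Balancing the two gives the speedup for inpainting.

\section{Results}

We state the results with sketches. Complete proofs are in the appendices.

\begin{assumption}\label{ass}
(i) $\X$ is a nonempty compact subset of $\BB$. (ii) For some $\Lambda\ge1$, every $R_y$ is $\Lambda$-Lipschitz on $\BB$.
\end{assumption}

\begin{remark}
The radius is a normalization. The set $\X$ can encode prior knowledge, such as a pixel range, sparsity or a finite alphabet. We assume no convexity of $R_y$ and no regularity of $p$. Gaussian noise satisfies (ii) after a negligible truncation (Appendix~\ref{app:linear}).
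\end{remark}

\begin{theorem}[Envelopes give samplers]\label{thm:upper}
Under Assumption~\ref{ass}, let an $(N,B,\epsilon)$-envelope and $\tau\in(0,1)$ be given. There are
\[
P,\ B',\ 1/\eta\ \le\ \poly(d,\Lambda,B,1/\epsilon,1/\tau,\log N)
\]
such that Algorithm~\ref{alg} is a $(\tau,C\epsilon)$-sampler with $NP$ queries for uniformly $\eta$-accurate oracles of range $B'$. If the envelope is calibrated, the same holds for oracles that are $\eta$-accurate in $L^2$, with $N$ in place of $\log N$.
\end{theorem}

\begin{proof}[Proof Sketch]
For most $y$, \eqref{eq:cover} makes the accepted law close to $\mu_y$, and \eqref{eq:mass} makes the acceptance rate at least of order $\epsilon/N$. Uniform accuracy preserves the probabilities of rare events up to a factor close to one, so the required precision depends only on $\log N$. Under calibration, the total error is at most $N$ times the error on the training distribution.
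\end{proof}

The main result is that there is no other way to sample.

\begin{theorem}[Samplers give envelopes]\label{thm:lower}
Under Assumption~\ref{ass}, let $0<\epsilon\le1/2$ and $\tau\le1/(4\Lambda\sqrt d)$. Put $\epsilon_0=c\epsilon/\Lambda$ for an inverse problem and $\epsilon_0=c\epsilon$ for a reward. Suppose there is a $(\tau,\epsilon_0)$-sampler with $Q$ queries for uniformly $\eta$-accurate oracles of range $B$. Then there is an $(N,\bar B,\epsilon)$-envelope with $\bar B=\max\{B,16d\Lambda^2\}$ and
\[
N\ \le\ Q\cdot\frac{C\Lambda d\log(1/\epsilon)}{\eta}.
\]
For an inverse problem, if the sampler works for all oracles that are $\eta$-accurate in $L^2$, then there is a calibrated such envelope, with $\eta^3\epsilon_0$ in place of $\eta$ in the bound.
\end{theorem}

\begin{proof}[Proof Sketch]
Fix a reference law $\nu$ and mix it with $M$ random atoms. Choose $M$ so that the atom $x$ that generated $y$ holds a constant share of the posterior. The sampler must then often output a point near $x$. Now delete $x$ from the prior and run the sampler again. Either it still lands near $x$, or the deletion changed the answer to a query $q$, which requires $g_q(x)$ to be large. The second run does not depend on $x$, so its queries and its output form an envelope on average over $\nu$. Minimax duality removes $\nu$. In the $L^2$ case the oracle refuses queries that are made too often. The refusals change the queries, and Brouwer's theorem resolves this circularity.
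\end{proof}

Combining the two theorems gives the following.

\begin{corollary}[Tractable likelihoods]\label{cor:dich}
For a sequence of problems satisfying Assumption~\ref{ass} with $\Lambda\le\poly(d)$, the following are equivalent.
\begin{itemize}
\item For all $\tau,\epsilon$ there is a $(\tau,\epsilon)$-sampler for uniformly accurate oracles, with $Q$, $B$ and $1/\eta$ at most $\poly(d,1/\tau,1/\epsilon)$.
\item For all $\epsilon$ there is an $(N,B,\epsilon)$-envelope with $N,B\le\poly(d,1/\epsilon)$.
\end{itemize}
For inverse problems, the same equivalence holds between $L^2$ accuracy and calibrated envelopes.
\end{corollary}

\subsection{Linear Inverse Problems}

Let $\X=\BB$ and $Y=AX+\xi$, where $A\in\R^{m\times d}$ and $m\le d$. For $\Sigma\succ0$ with eigenvalues $\sigma_i$ and geometric mean $\bs=(\det\Sigma)^{1/d}$, define
\begin{equation}\label{eq:phi}
\Phi(\Sigma)=\min\Big\{\frac12\sum_i\log\frac{\sigma_i}{D_i}\ :\ 0<D_i\le\sigma_i,\ \ \sum_iD_i\le d\bs\Big\}.
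\end{equation}
This is the rate-distortion function of $\mathcal N(0,\Sigma)$ at distortion $d\bs$, the power of white noise with the same entropy. Write $\Phi_a=\Phi\big((A^\top A+aI)^{-1}\big)$ and $n=d+\|A\|+1$.

\begin{theorem}\label{thm:linear}
For every $A$ the following hold.
\begin{enumerate}
\item[(i)] If $\tau,\epsilon\le n^{-C}$, every $(\tau,\epsilon)$-sampler for uniformly $\eta$-accurate oracles, of any range, has
\[
Q\ \ge\ \eta\,n^{-C'}\exp\big(\Phi_{32d}-3\sqrt{\Phi_{32d}}\big).
\]
\item[(ii)] For all $a\ge1$, $\delta\in(0,1)$ and $\epsilon\le1/2$, there is an explicit calibrated $(N,B,\epsilon)$-envelope with $B\le\poly(n,a,1/\epsilon)$ and
\[
N\ \le\ d\,\epsilon^{-C/\delta^2}\exp\big((1+\delta)\Phi_a+2a\big).
\]
It gives a $(\tau,C\epsilon)$-sampler running in time $NP$ for uniformly $(1/P)$-accurate oracles of range $P$, where $P=\poly(n,a,1/\epsilon,1/\tau,1/\delta)$.
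\end{enumerate}
\end{theorem}

\subsection{Implications}

In the next corollary, $\tau$, $\epsilon$ and then $\eta$ are sufficiently small inverse polynomials in $d$, and the range is a sufficiently large polynomial. Let $Q^*$ be the optimal number of queries for uniformly accurate oracles.

\begin{corollary}[Exact exponents]\label{cor:exp}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose $A^\top A\succeq d^2I$ and $\|A\|\le\poly(d)$. For every $\delta>0$,
\[
|\log Q^*-\Phi_0|\le\delta\Phi_0+O_\delta(\log d).
\]
Let $s_i$ be the singular values of $A$ and $\bar s$ their geometric mean. In either oracle model, polynomially many queries suffice if and only if
\[
\sum_i\min\big\{|\log(s_i/\bar s)|,\ \log^2(s_i/\bar s)\big\}=O(\log d).
\]
\item[(b)] Let $A$ be $\sqrt{sd}$ times the restriction to $m$ coordinates. Suppose $m/d$ is bounded away from $0$ and $1$, and the signal-to-noise ratio per pixel is $s=d^{\Theta(1)}$. Then
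\[
Q^*=s^{(1+o(1))\,m(d-m)/(2d)}.
\]
\end{enumerate}
\end{corollary}

In (a), if half of the singular values exceed the other half by a factor $1+u$, the problem is tractable exactly when $u=O(\sqrt{\log d/d})$. In (b), rejection sampling from the prior costs $s^{(1+o(1))m/2}$ \citep{gupta}. At $m=d/2$ the optimum is the square root of this.

\begin{corollary}[Noised priors]\label{cor:noised}
Let $d$ be large and even. Let $X=8\sqrt d\,X_0+\xi$ with $X_0\sim p$ on $\BB$, and let $Y=(X_1,\dots,X_{d/2})+\xi'$. Suppose an algorithm samples $\Law(X\mid Y)$ within expected total variation $d^{-C}$, for every $p$ and every uniformly $e^{-cd}$-accurate oracle for $p$. Then it makes at least $e^{cd}$ queries.
\end{corollary}

\begin{remark}\label{rem:source}
The law of $X$ is a noised prior. After centering, it is $O(\sqrt d)$-sub-Gaussian with an $O(d)$-Lipschitz score, and the potential is a convex quadratic. Polynomially many Langevin steps are insensitive to score errors of size $e^{-cd}$. Corollary~\ref{cor:noised} therefore conflicts with the polynomial-time $\KL$ guarantee stated by \citet{parulekar}. Their bound on the action uses $W_2\le\sqrt{\mathfrak m}\,W_1$ for $\mathfrak m$-sub-Gaussian laws. This fails for $\delta_0$ and $(1-u)\delta_0+u\delta_1$, where $W_1=u$ and $W_2=\sqrt u$. Our results do not bear on their Fisher divergence guarantee.
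\end{remark}

\begin{corollary}[One measurement, fixed outcome]\label{cor:rank}
Let $\X=\BB$ and take the reward $L(x)=e^{-\lambda x_1^2/2}$ with $\lambda\ge1$. Every $(1/(4\lambda\sqrt d),c)$-sampler for uniformly $\eta$-accurate oracles has $Q\ge c\eta\,e^{c\min\{\lambda,d\}}/(\lambda d)$.
\end{corollary}

\citet{mrra} prove hardness for rank-one concave rewards with exponentially large entries, and leave polynomial entries open. Corollary~\ref{cor:rank} settles that case for scores of finite precision.

\section{Conclusion}

For an arbitrary prior, a score network can sample a posterior exactly to the extent that the likelihood can be covered by denoising likelihoods. Any stronger guarantee must use a property of the prior beyond its domain.

The results have four limits. The lower bounds lose a factor $\eta$, so they say nothing about oracles of infinite precision. For inverse problems they need an inverse-polynomial sampling error. Their hard priors need not have small score networks. Finally, Theorem~\ref{thm:lower} shows that an envelope exists, not that it can be computed quickly. Finding explicit optimal envelopes for nonlinear models such as phase retrieval is a natural next step.

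\appendix

\section{Preliminaries}

Write $|q-q'|=|\theta-\theta'|+|t-t'|$. We have $\nabla_\theta m_p=\mathrm{Cov}_{p^q}(X)$ and $\partial_tm_p=-\frac12\mathrm{Cov}_{p^q}(X,|X|^2)$, and both have norm at most one. Hence
\begin{equation}\label{eq:lip}
|m_p(q)-m_p(q')|\le|q-q'|,\qquad \sup_\BB|\log g_q-\log g_{q'}|\le|q-q'|.
\end{equation}
For $q\in\T_B$, the function $\log g_q$ is bounded by $2B$ and is $2B$-Lipschitz on $\BB$. A Lipschitz bound on the logarithm is preserved by positive sums and integrals.

We use three standard inequalities.
\begin{itemize}
\item A continuous martingale $M$ with $M_0=0$ satisfies $\PP(M_T\ge u,\ \langle M\rangle_T\le v)\le e^{-u^2/2v}$.
\item (Bernstein) $|\sum_ib_i(\xi_i^2-1)|\le C(|b|_2\sqrt\ell+|b|_\infty\ell)$ with probability at least $1-2e^{-\ell}$.
\item (Caps; see \citealp{brieden}) If $U$ is uniform on the unit sphere of $\R^k$ and $\sqrt{2/k}\le u\le1/2$, then $e^{-Cku^2}\le\PP(U_1\ge u)\le e^{-ku^2/2}$.
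\end{itemize}

\section{Proofs for Envelope Sampling}\label{app:upper}

We prove Theorem~\ref{thm:upper}. We may assume that $\epsilon$ is below a small constant. Set
\[
\zeta=\epsilon\min\Big\{\tau,\frac1{\Lambda+2B}\Big\},\qquad\beta=\frac{\epsilon^2}{NB},\qquad T=\Big\lceil\frac{2d}{\zeta^2}\log\frac{2d}\beta\Big\rceil,
\]
and let $1/h$ be an integer. In this appendix $\wh m$ denotes the projected oracle, extended by $0$ outside its range. Projection does not increase the error.

For a given $q$, let $X\sim p^q$, and let $X^\circ=\Pi(X+W_T/T)$ be the output of the exact process \eqref{eq:loc}. A union bound over coordinates gives $\PP(|X^\circ-X|>\zeta)\le\beta$.

\begin{lemma}\label{lem:mult}
There are $1/h$, $1/\eta$ and $B'-B$ bounded by $\poly(d,1/\zeta,\log(1/\beta))$ with the following property. For every uniformly $\eta$-accurate oracle of range $B'$, every $q\in\T_B$ and every measurable $F:\BB\to[0,1]$, the output $\wh X=\Sample(q)$ satisfies
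\[
\E F(\wh X)\le e^\zeta\,\E F(X^\circ)+\beta,\qquad\E F(X^\circ)\le e^\zeta\,\E F(\wh X)+\beta .
\]
\end{lemma}

\begin{proof}
Let $b=\zeta/(3\sqrt{8T\log(2/\beta)})$ and $\eta=b$. Choose $h\le b/2$ with $4d(T/h)e^{-b^2/(8dh)}\le\beta/2$, and let $B'=B+T/h$. Compare the path law of \eqref{eq:loc} with that of the interpolated Euler scheme. Both drifts are bounded by one, so Girsanov's theorem applies.

Let $\mathcal E$ be the event that, during each step, the path stays within $b$ of its value at the start of that step. Under either law, $\PP(\mathcal E^c)\le\beta/2$. On $\mathcal E$ all queries are in range, and by \eqref{eq:lip} the drifts differ by at most $\eta+b+h\le3b$.

Under either law, its log density relative to the other is $M_T+\frac12\langle M\rangle_T$ for a continuous martingale $M$. On $\mathcal E$ we have $\langle M\rangle_T\le9b^2T=\zeta^2/(8\log(2/\beta))\le\zeta$. So the log density exceeds $\zeta$ with probability at most $\beta/2+\beta/2$. Both inequalities follow.
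\end{proof}

Fix $y$, $G$ and the estimates $\wh Z_j$. Put $Z=p(L_y)$, $Z_j=Z_p(q_j)$ and $f=\min\{1,L_y/G\}$. Define the ideal and actual proposal measures
\[
\Omega=\sum_jc_jZ_j\Law(X^\circ\mid q_j),\qquad\wh\Omega=\sum_jc_j\wh Z_j\Law(\wh X\mid q_j).
\]
We will show that, with probability $1-O(\epsilon)$ over $(Y,G,\wh Z)$,
\begin{equation}\label{eq:good}
p(G)\le NZ/\epsilon,\qquad\|\wh\Omega\|\le2NZ/\epsilon,\qquad\|f\wh\Omega-f\Omega\|\le C\epsilon Z.
\end{equation}
Since $Y$ has density $p(L_y)/p(w)$, \eqref{eq:mass} gives $\E[p(G)/Z]\le N$. So the first bound holds with probability at least $1-\epsilon$.

\textbf{Step 1. The bounds \eqref{eq:good} suffice.} Let $u=\mu_y(G<L_y)$. By \eqref{eq:cover}, $\E u\le\epsilon$. Define a measure $J$ by
\[
J(F)=\sum_jc_jZ_j\,\E\big[F(X^\circ)f(X)\mathbf 1\{|X^\circ-X|\le\zeta\}\mid q_j\big].
\]
We have $\sum_jc_jZ_j\,f\,p^{q_j}=\min\{L_y,G\}\,p\le Z\mu_y$. Hence $J/Z$ is obtained by moving a part of $\mu_y$ a distance at most $\zeta$. That part has mass at least $1-u-\beta p(G)/Z\ge1-u-\epsilon$. Leaving the rest of $\mu_y$ in place gives a law $\mu'$ with $\mathsf d_\tau(\mu',\mu_y)=0$ and $\|J/Z-\mu'\|\le u+\epsilon$.

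Since $\log f$ is $(\Lambda+2B)$-Lipschitz, the first bound in \eqref{eq:good} gives
\begin{equation}\label{eq:J}
\|f\Omega-J\|\le(e^\epsilon-1)Z+\beta p(G)\le3\epsilon Z.
\end{equation}
Thus $\|f\wh\Omega/Z-\mu'\|\le u+C\epsilon$. Suppose this is at most $1/2$. Then each round accepts with probability $\|f\wh\Omega\|/\|\wh\Omega\|\ge\epsilon/(4N)$, so some round accepts with probability at least $1-\epsilon$. The accepted point has law $f\wh\Omega/\|f\wh\Omega\|$, which is within $2(u+C\epsilon)$ of $\mu'$. The error is therefore $O(u+\epsilon)$, and this is trivially true in the other case too. Taking expectations gives $O(\epsilon)$.

\textbf{Step 2. Uniform accuracy.} We use $\log Z_p(q)=\int_0^1\E_{p^{sq}}[\log g_q(X)]\,ds$. Let $\log\wh Z_j$ be the average of $CB^2\epsilon^{-2}\log(N/\epsilon)$ independent copies of $\log g_{q_j}(\Sample(sq_j))$, with $s$ uniform on $[0,1]$. By Lemma~\ref{lem:mult} the bias is $O(B(\zeta+\beta))=O(\epsilon)$. By Hoeffding's inequality, with probability at least $1-\epsilon$ we have $|\log(\wh Z_j/Z_j)|\le C\epsilon$ for all $j$.

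This gives the second bound in \eqref{eq:good}. With Lemma~\ref{lem:mult}, it also gives $\wh\Omega(fF)\le e^{C\epsilon}\Omega(fF)+2\beta p(G)$ for all $0\le F\le1$, and the same with $\Omega$ and $\wh\Omega$ exchanged. Since $\Omega(f)\le2Z$ by \eqref{eq:J}, the third bound follows. The algorithm calls $\Sample$ at most $N\cdot\poly(B,1/\epsilon,\log N)$ times, and each call makes $T/h$ queries.

\textbf{Step 3. Accuracy in $L^2$.} Here we use a path estimator, a form of the It\^o density estimator of \citet{skreta}. Given $q=(\theta,t)$, let $s_0<s_1<\cdots$ be the positive points of $t+h\mathbb Z$. Draw a Brownian bridge from $\theta_0=0$ to $\theta_t=\theta$, and set
\[
\wh Z(q)=\exp\sum_{k:\,s_k<t}\Big(\langle\wh m_k,\theta_{s_{k+1}}-\theta_{s_k}\rangle-\frac h2|\wh m_k|^2\Big),\qquad\wh m_k=\wh m(\theta_{s_k},s_k).
\]
By calibration, $\int\E\|\wh\Omega-\Omega\|\,dy\le N\int_{\T_B}\mathrm{err}\,d\Gamma$, where
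\[
\mathrm{err}(q)=\E|\wh Z(q)-Z_p(q)|+Z_p(q)\,\|\Law(\wh X\mid q)-\Law(X^\circ\mid q)\|.
\]

Fix $t$. Let $\mathsf P$ be the law of $(sX+W_s)_{s\le t+T}$ with $X\sim p$. Let $\wh{\mathsf P}_t$ be the law of the process started at $0$ with drift $0$ before $s_0$ and drift $\wh m_k$ on $[s_k,s_{k+1})$. On $[0,t]$, their densities relative to Wiener measure are $Z_p(\theta_t,t)$ and $\wh Z$. After time $t$, they continue as \eqref{eq:loc} and as its Euler scheme. Pinsker's inequality and the chain rule give
\[
\int\mathrm{err}(\theta,t)\gamma_t(\theta)\,d\theta\le2\sqrt{2\,\KL(\mathsf P\|\wh{\mathsf P}_t)}.
\]
Let $r(s)=\E_{\mathsf P}|\wh m-m_p|^2(\theta_s,s)$. By Girsanov's theorem and \eqref{eq:lip},
\[
\KL(\mathsf P\|\wh{\mathsf P}_t)\le C(B+T)dh+h\sum_{s_k\le B+T}r(s_k).
\]
The last term is $h$-periodic in $t$, so its integral over $t\in[0,B]$ is at most $2B\int_0^{B+T}r(s)\,ds$. For $B'\ge B+T$, splitting according to whether $|\theta_s|\le B'$ gives
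\[
\int_0^{B+T}r(s)\,ds\le B'\eta^2+2d(B+T)^3/B'^2 .
\]
Choose $1/h$, then $B'$, then $1/\eta$ polynomially large, so that $\int\E\|\wh\Omega-\Omega\|\,dy\le\epsilon^2$. Since $Y$ has density $Z$, Markov's inequality gives $\|\wh\Omega-\Omega\|\le\epsilon Z$ with probability at least $1-\epsilon$. This implies the last two bounds in \eqref{eq:good}. \qed

\section{Proofs for the Converse}\label{app:lower}

We prove Theorem~\ref{thm:lower}. Let $N_1$ be the bound on $N$ stated there, with a suitable constant. Call a random family $G$ \emph{admissible} if it has at most $N_1$ terms, all with $q_j\in\T_{\bar B}$. In the $L^2$ case, also require the calibration inequality with constant $N_1$. Let $\mathrm{fail}_G(x)$ be the left side of \eqref{eq:cover}, and let $\mathrm{mass}_G(x)=\int\E G_y(x)\,dy/w(x)$.

\begin{proposition}\label{prop:nu}
For every finitely supported law $\nu$ on $\X$ there is an admissible $G$ with $\nu(\mathrm{fail}_G)\le\epsilon/6$ and $\nu(\mathrm{mass}_G)\le N_1$.
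\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower} from Proposition~\ref{prop:nu}]
Let $\X_0\subseteq\X$ be a finite net of radius $1/(8(\Lambda+\bar B))$. Consider the vectors
\[
\big(6\,\mathrm{fail}_G(x)/\epsilon+\mathrm{mass}_G(x)/N_1\big)_{x\in\X_0}
\]
over admissible $G$ of finite mass. Since $\log G_y$ is $2\bar B$-Lipschitz, mass that is finite at one point is finite everywhere. These vectors form a convex set, because a random choice between two admissible families is admissible.

If this set missed the orthant $(-\infty,3)^{\X_0}$, a separating hyperplane would give a law $\nu$ on $\X_0$ under which every vector has average at least $3$. This contradicts Proposition~\ref{prop:nu}. So some admissible $G$ has $\mathrm{fail}_G\le\epsilon/2$ and $\mathrm{mass}_G\le3N_1$ on $\X_0$.

From $x\in\X$ to its nearest net point, each of $G_y/L_y$, $G_y/w$ and $K_y$ changes by a factor at most $2$. Hence $2G$ is a $(12N_1,\bar B,\epsilon)$-envelope, and it is calibrated in the $L^2$ case.
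\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nu}]
By projecting, we may assume that the sampler outputs a point of $\BB$. Put
\[
k(y)=\nu(K_y),\qquad\rho(x,y)=K_y(x)/k(y).
\]
Probabilities of sets of pairs $(x,y)$ refer to $\nu(dx)K_y(x)\,dy$. For a reward, $\rho\equiv1$ and we set $S=1$. For an inverse problem, $\rho\le e^{2\Lambda}<2^S$ with $S=\lceil3\Lambda\rceil$. In Steps 1--5 we fix a scale $M\in\{1,2,4,\dots,2^{S-1}\}$ and cover the pairs with $M\le\rho<2M$.

\textbf{Step 1. Two priors and their oracles.} Draw $X_1,\dots,X_M$ independently from $\nu$, and define
\[
p\ \propto\ \frac1w\Big(M\nu+\sum_{i\ge1}\delta_{X_i}\Big),\qquad p^-\ \propto\ \frac1w\Big(M\nu+\sum_{i\ge2}\delta_{X_i}\Big).
\]
Partition $\T_B$ into finitely many measurable cells $V$, each of diameter at most $\eta/4$ and with $\Gamma(V)>0$. Fix $q_V\in V$. Independently, \emph{block} each cell with a probability $b_V$ specified below, and draw $U_V$ uniformly from $\BB$. On the cell $V$, the oracle for a prior $\pi$ returns
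\[
0\ \text{ if $V$ is blocked},\qquad m_\pi(q_V)+\tfrac\eta2U_V\ \text{ otherwise}.
\]
By \eqref{eq:lip}, its error on unblocked cells is at most $3\eta/4$. The \emph{real run} is the sampler's execution with the oracle for $p$. The \emph{deleted run} uses the oracle for $p^-$. Given the input $y$, the deleted run does not depend on $X_1$.

\textbf{Step 2. Choosing the blocked cells.} In the uniform case take $b=0$. The oracle is then always $\eta$-accurate.

In the $L^2$ case, write $\Gamma_\pi=Z_\pi\,d\Gamma$ and $D=4Q/(\eta^2\epsilon_0)$. Let $u_V(b)$ be the probability that the deleted run queries $V$ when its input has density $k$. This is a polynomial in $b$, and $\sum_Vu_V(b)\le Q$. By Brouwer's theorem, the continuous map
\[
b\ \mapsto\ \Big(\min\Big\{1,\Big(\frac{u_V(b)}{D\,\Gamma_\nu(V)}-1\Big)^+\Big\}\Big)_V
\]
from the unit cube to itself has a fixed point. We use this $b$. It satisfies
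\begin{equation}\label{eq:fix}
b_V>0\ \Rightarrow\ u_V>D\,\Gamma_\nu(V),\qquad\qquad b_V<1\ \Rightarrow\ u_V<2D\,\Gamma_\nu(V).
\end{equation}
Let $\mathcal H$ be the union of the cells with $b_V>0$. It is a deterministic set with $\Gamma_\nu(\mathcal H)\le Q/D$. Here $w\equiv1$, so $\E p=\nu$ and $\E\,\Gamma_p(\mathcal H)\le\eta^2\epsilon_0/4$. The error on a blocked cell is at most one. By Markov's inequality, with probability at least $1-\epsilon_0$ the oracle for $p$ has mean squared error at most $(9/16+1/4)\eta^2$, and so is $\eta$-accurate in $L^2$.

\textbf{Step 3. The real run finds the planted atom.} Fix the atoms and the oracle. Under $p$, the observation has density $k_p(y)=(Mk(y)+\sum_lK_y(X_l))/(2M)$. Label a posterior sample by the summand of $p$ that it comes from. The label is $i$ with probability
\[
a_i=\frac{K_y(X_i)}{2Mk_p(y)}.
\]
Let $s_i$ be the probability that the real run on input $y$ ends within $\tau$ of $X_i$. In any coupling, the event that the label is $i$ and the two points are more than $\tau$ apart has probability at least $(a_i-s_i)^+$. So an accurate oracle gives $\int k_p(y)\sum_i(a_i-s_i)^+dy\le\epsilon_0$. Since $K_y(X_i)\le2Mk_p(y)$, this implies
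\[
\frac1M\sum_i\int K_y(X_i)\,(a_i-s_i)^+\,dy\le2\epsilon_0 .
\]
For any oracle the left side is at most one. Average over the atoms and the oracle. By symmetry, $\E(a_1-s_1)^+\le3\epsilon_0$ when $y$ is drawn with density $K_y(X_1)$.

Let $a(x,y)$ and $s(x,y)$ be the conditional means of $a_1$ and $s_1$ given $X_1=x$ and $y$. Jensen's inequality gives both $\E(a-s)^+\le3\epsilon_0$ and $a\ge\rho/(2M+\rho)$. If $\rho\ge M$ then $a\ge1/3$. Call $(x,y)$ \emph{good} if $M\le\rho<2M$ and $s(x,y)\ge1/6$. The pairs with $M\le\rho<2M$ that are not good have probability at most $18\epsilon_0$.

\textbf{Step 4. Deleting the atom.} Fix a good pair and set $X_1=x$. The weight of the first atom in $p^q$ is at most $(g_q/w)(x)/(M\nu(g_q/w))$, and deleting it moves the mean by at most twice that weight. Shifting the uniform law on $\BB$ by $v$ changes it by at most $d|v|$ in total variation distance. So when an unblocked cell $V$ is first queried, the two answers can be coupled to disagree with probability at most
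\[
\Delta_V=\frac{4d}\eta\cdot\frac{(g_{q_V}/w)(x)}{M\,\nu(g_{q_V}/w)}.
\]
Couple the runs in this way, with the same $X_2,\dots,X_M$, blocked cells and internal randomness. Let $V_1,V_2,\dots$ be the distinct unblocked cells queried by the deleted run, in order, and let $\Delta=\sum_j\Delta_{V_j}$. The probability that the first disagreement occurs at $V_j$, and that $\sum_{l\le j}\Delta_{V_l}\le1$, is at most $\E[\Delta_{V_j}\mathbf 1\{\sum_{l\le j}\Delta_{V_l}\le1\}]$. Summing over $j$ and adding $\PP(\Delta>1)$ shows that the runs differ with probability at most $2\E\min\{1,\Delta\}$. Writing $\wh X$ for the output of the deleted run, we obtain
\begin{equation}\label{eq:hybrid}
\tfrac16\ \le\ \PP(|\wh X-x|\le\tau)+2\,\E\min\{1,\Delta\}.
\end{equation}

\textbf{Step 5. Turning the deleted run into Gaussians.} For each $V_j$, draw $\tilde q_j$ from $\Gamma$ conditioned on $V_j$, and set
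\[
H_y=\frac{8ed}\eta\,k(y)\sum_j\frac{g_{\tilde q_j}}{\nu(g_{q_{V_j}}/w)}.
\]
The law of $H_y$ does not depend on $x$. By \eqref{eq:lip} and $\rho<2M$, we have $H_y(x)/L_y(x)\ge\Delta$. Since $\int k=1$, we have $\nu(\mathrm{mass}_H)\le8e^2dQ/\eta$.

In the $L^2$ case only cells with $b_V<1$ contribute. On such a cell, \eqref{eq:fix} and \eqref{eq:lip} show that the calibration measure of $H$ has $\Gamma$-density at most
\[
\frac{8ed}\eta\cdot\frac{u_V}{\nu(g_{q_V})\,\Gamma(V)}\le\frac{16e^2dD}\eta .
\]

The output contributes one more term. Draw $t$ uniformly from $[4d\Lambda^2,8d\Lambda^2]$, let $z=\wh X+\xi/\sqrt t$, and set
\[
O_y(x')=2L_y(\wh X)\,\mathbf 1\{|z-\wh X|\le1/\Lambda\}\,\frac{\gamma_{1/t}(z-x')}{\gamma_{1/t}(z-\wh X)}.
\]
When nonzero, this is a multiple of $g_{(tz,t)}$ with $(tz,t)\in\T_{\bar B}$. It has three properties.
\begin{itemize}
\item \emph{Covering.} At $x'=x$ the Gaussian ratio is $\exp(\sqrt t\langle\xi,x-\wh X\rangle-t|x-\wh X|^2/2)$. With probability at least $3/8$, both $|\xi|\le2\sqrt d$ and $\langle\xi,x-\wh X\rangle\ge0$. If also $|\wh X-x|\le\tau$, then $O_y(x)\ge2e^{-1/2}L_y(x)\ge L_y(x)$.
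\item \emph{Mass.} On the indicator, $L_y(\wh X)\le e^{1+\Lambda|z-x'|}L_y(x')$. Integrating over $z$ gives, for every $x'\in\BB$,
\[
\E O_y(x')\le2eL_y(x')\,\E e^{|\xi|/(2\sqrt d)}\le CL_y(x').
\]
\item \emph{Calibration.} Given $\wh X$ and $t$, the coefficient of $g_{(tz,t)}$ times the density of $z$ is at most $2eL_y(\Pi z)\gamma_{1/t}(z)$. For an inverse problem this integrates over $y$ to $2e\gamma_{1/t}(z)$. The density of $t$ is at most one, so the calibration measure is at most $2e\Gamma$.
\end{itemize}
By \eqref{eq:hybrid}, every good pair satisfies $\frac16\le(\frac83+2)\,\E\min\{1,(H_y+O_y)(x)/L_y(x)\}$. This expectation is therefore at least $1/28$. By a Chernoff bound, the sum of $C\log(1/\epsilon)$ independent copies of $H_y+O_y$ is at least $L_y$ at $x$ with probability at least $1-\epsilon/12$.

\textbf{Step 6. All scales.} Let $G_y$ be the total of these sums over the $S$ scales. For an inverse problem, add the term $e^2k(y)g_q$, with $q$ drawn from $\Gamma$ conditioned on $\T_1$. This term is at least $k(y)$ on $\BB$, so it covers every pair with $\rho<1$. Its mass is at most $e^4$. Its calibration measure is at most $4e^2d\,\Gamma$, because $\Gamma(\T_1)\ge1/(4d)$.

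Altogether $\nu(\mathrm{fail}_G)\le18S\epsilon_0+\epsilon/12\le\epsilon/6$ when $c$ is small. The number of terms and $\nu(\mathrm{mass}_G)$ are at most $CSdQ\log(1/\epsilon)/\eta$. In the $L^2$ case the calibration constant is at most $CSdD\log(1/\epsilon)/\eta$.
\end{proof}

\section{Proofs for Linear Inverse Problems}\label{app:linear}

\textbf{Truncation.} For $\epsilon_1\le1/2$, condition the channel on $|Y|\le\|A\|+\sqrt{d/\epsilon_1}$. This event has probability at least $1-\epsilon_1$ for each $x\in\BB$. The conditioned likelihood $L'$ satisfies Assumption~\ref{ass} with $\Lambda\le Cn^2\epsilon_1^{-1/2}$, and $L\le L'\le2L$ on the retained $y$.

The two joint laws of $(X,Y)$ are within total variation distance $\epsilon_1$. So a sampler for either model is one for the other, with additional error $3\epsilon_1$. An envelope for $L'$, extended by zero, is one for $L$ with additional error $\epsilon_1$. Twice an envelope for $L$ is one for $L'$, with size and error doubled.

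\textbf{The function $\Phi$.} The minimizer in \eqref{eq:phi} is $D_i=\min\{\sigma_i,\vartheta\}$, where $\vartheta\ge\bs$ solves $\sum_iD_i=d\bs$ \citep[Chapter 10]{cover}. Let $\varphi(u)=u-1-\log u$. Since $\sum_i\log(\sigma_i/\bs)=0$,
\begin{equation}\label{eq:phi2}
\Phi=\frac12\sum_i\log\frac{\bs}{D_i}=\frac12\sum_i\varphi(D_i/\bs),\qquad\text{and}\qquad\varphi(u)\ge\frac{(u-1)^2}{2\max\{1,u\}}.
\end{equation}

\begin{lemma}\label{lem:mix}
Suppose $\omega_j\ge0$, $\sum_{j\le N}\omega_j\le8N$, and $\sum_{j\le N}\omega_j\gamma_{v_j}(x-z_j)\ge\gamma_\Sigma(x)$ on a set of $\gamma_\Sigma$-measure at least $1/2$. Then $36N\ge\exp(\Phi-3\sqrt\Phi)$, where $\Phi=\Phi(\Sigma)$.
\end{lemma}

\begin{proof}
Take $\Sigma$ diagonal. Let $\beta=\bs/\vartheta\in(0,1]$, $\alpha_i=1/D_i-1/\vartheta\ge0$, and
\[
F(x)=\Phi+\frac12\sum_i\frac{D_i-\bs}\vartheta\cdot\frac{x_i^2}{\sigma_i}.
\]
Under $\gamma_\Sigma$, $F$ has mean $\Phi$ and variance $\frac12\sum_i(D_i-\bs)^2/\vartheta^2$, which is at most $2\Phi$ by \eqref{eq:phi2}. So $F\ge\Phi-3\sqrt\Phi$ with probability at least $3/4$.

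Using $\alpha_i\sigma_i=1-D_i/\vartheta$, we get $e^F\gamma_\Sigma^{1-\beta}=e^\Phi(2\pi\bs)^{-(1-\beta)d/2}e^{-\sum_i\alpha_ix_i^2/2}$. Hence, for all $z$ and $v$,
\[
\E_{\gamma_\Sigma}\Big[e^{F(X)}\Big(\frac{\gamma_v(X-z)}{\gamma_\Sigma(X)}\Big)^\beta\Big]\le e^\Phi\,\bs^{-(1-\beta)d/2}\,v^{-\beta d/2}\prod_i(\alpha_i+\beta/v)^{-1/2},
\]
because the Gaussian integral is largest at $z=0$. The logarithm of the right side is concave in $\log(1/v)$. At $v=\bs$ we have $\alpha_i+\beta/v=1/D_i$, so its derivative is $\beta d/2-\sum_iD_i/(2\vartheta)=0$. By \eqref{eq:phi2}, the right side equals one there. It is therefore at most one for all $v$.

On the set in the hypothesis, $\sum_j(\omega_j\gamma_{v_j}(x-z_j)/\gamma_\Sigma(x))^\beta\ge1$. Multiplying by $e^F$ and integrating gives
\[
\tfrac14e^{\Phi-3\sqrt\Phi}\le\sum_j\omega_j^\beta\le\sum_j(1+\omega_j)\le9N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(i)]
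Truncate with $\epsilon_1=n^{-C}$. For large $C$, the hypotheses of Theorem~\ref{thm:lower} hold with envelope error $1/16$. We obtain an envelope for $L$ with error $1/8$ and size $N\le n^{C'}Q/\eta$.

Let $s=1/(32d)$. Each $c_jg_{q_j}\gamma_s$ is a multiple of an isotropic Gaussian density with variance $v_j\le s$. Let $z_j$ be the projection of its center onto $\frac34\BB$. Then
\[
c_jg_{q_j}(x)\gamma_s(x)=\kappa_j\,\gamma_{v_j}(x-z_j)\,e^{\langle u_j,x-z_j\rangle}
\]
for some $\kappa_j\ge0$ and some $u_j$ with $\langle u_j,x-z_j\rangle\le0$ on $\frac34\BB$. Let $b_j$ be the integral of this function over $\BB$. Integrating only over $|x-z_j|\le1/4$ and using symmetry gives $b_j\ge\kappa_j(1-16v_jd)\ge\kappa_j/2$. Therefore
\[
G_y(x)\gamma_s(x)\le\sum_j2b_j\,\gamma_{v_j}(x-z_j)\qquad\text{for }|x|\le3/4.
\]

Let $X\sim\gamma_s$, and let $k$ be the density of $Y=AX+\xi$. Then $\gamma_s(x)L_y(x)=k(y)\gamma_\Sigma(x-\Sigma A^\top y)$ with $\Sigma=(A^\top A+32dI)^{-1}$. Put $\omega_j=2b_j/k(Y)$. By \eqref{eq:mass}, $\E\sum_j\omega_j\le2N$.

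Consider the three events $\{\sum_j\omega_j>8N\}$, $\{|X|>3/4\}$ and $\{X\in\BB,\ G_Y(X)<L_Y(X)\}$. Their total probability is at most $\frac14+\frac1{18}+\frac18<\frac12$. So for some value of $(Y,G_Y)$, all three are avoided with conditional probability at least $1/2$. After translating by $\Sigma A^\top Y$, Lemma~\ref{lem:mix} applies and gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(ii)]
Let $\Sigma=(A^\top A+aI)^{-1}$, taken diagonal, and $\Phi=\Phi(\Sigma)$. Note that $\bs\le1$. Put $\kappa=7/\delta$ and $\ell=\log(1/\epsilon)$. Let $D'$ be diagonal with $D_i'=\min\{D_i,\kappa\bs\}$, and set
\[
I_1=\frac12\sum_i\log\frac{\sigma_i}{D_i'},\qquad I_2=\frac12\sum_i\varphi(D_i'/\bs).
\]
For $u\ge\kappa$ we have $\log(u/\kappa)\le u/\kappa\le4\varphi(u)/\kappa$. With \eqref{eq:phi2}, this gives
\[
I_2\le\Phi\le I_1\le(1+4/\kappa)\Phi.
\]

\textbf{Step 1. Concentration.} Write $E=U+V$ with independent $U\sim\mathcal N(0,\Sigma-D')$ and $V\sim\mathcal N(0,D')$. Define
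\[
\iota_1=\log\frac{\gamma_{D'}(V)}{\gamma_\Sigma(E)},\qquad\iota_2=\log\frac{\gamma_{D'}(V)}{\gamma_{\bs}(V)}.
\]
The joint law of $(E,U)$ has density $e^{\iota_1}$ relative to the product of its marginals. In law,
\[
\iota_1-I_1=\frac12\sum_i\sqrt{1-D_i'/\sigma_i}\,(\xi_i^2-\xi_i'^2),\qquad\iota_2-I_2=\frac12\sum_i(D_i'/\bs-1)(\xi_i^2-1).
\]
Here $\sum_i(1-D_i'/\sigma_i)\le2I_1\le4\Phi$, and $\sum_i(D_i'/\bs-1)^2\le4\kappa\Phi$ by \eqref{eq:phi2}. All coefficients are at most $\kappa$ in absolute value. By Bernstein's inequality, both deviations are at most $\Delta=\Phi/\kappa+C\kappa^2\ell$ in absolute value, with probability $1-O(\epsilon)$.

\textbf{Step 2. The envelope.} For $S\in\R^d$ let $\tilde y=\Sigma(A^\top y+S)$. Completing the square gives
\[
L_y(x)\,g_{(S,a)}(x)=r(y,S)\,\gamma_\Sigma(\tilde y-x),
\]
where $r$ is explicit and does not depend on $x$. Relative to $dy\,\gamma_a(S)\,dS$, the left side is the density of independent $Y\sim\mathcal N(Ax,I)$ and $S\sim\mathcal N(ax,aI)$. Under that law $\tilde y\sim\mathcal N(x,\Sigma)$. It follows that $\tilde y$ pushes the measure $r(y,S)\,dy\,\gamma_a(S)\,dS$ forward to Lebesgue measure.

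Draw independently $S\sim\gamma_a$, $U\sim\mathcal N(0,\Sigma-D')$, and $t$ uniform on $[(1-\frac1{2d})/\bs,\,1/\bs]$. Let $G_y$ be the sum of $M$ independent copies of
\[
x\ \mapsto\ b\;r(y,S)\,\gamma_{1/t}(\tilde y-U-x),\qquad b=2e^{a+\ell+2\Delta},\quad M=\lceil2\ell e^{a+\ell+I_1+\Delta}\rceil .
\]
By the previous paragraph each copy has mass $b$. Its calibration measure is at most $2db\,\Gamma$, since the density of $t$ is at most $2d$. So we may take $N=2dbM$. This is within the claimed bound, because $I_1+3\Delta\le(1+\delta)\Phi+C\ell/\delta^2$.

\textbf{Step 3. Covering.} Fix $x\in\BB$ and let $Y\sim\mathcal N(Ax,I)$. Consider the \emph{planted} law in which $S\sim\mathcal N(ax,aI)$, $E=\tilde y-x$, and $U$ is drawn given $E$ as in Step 1. Given $Y$, it has density $g_{(S,a)}(x)e^{\iota_1}$ relative to the law of $(S,U)$ used in Step 2. Let $\mathcal E$ be the event
\[
|\log g_{(S,a)}(x)|\le a+\ell,\qquad|\iota_1-I_1|\le\Delta,\qquad|\iota_2-I_2|\le\Delta,\qquad|V|^2\le d/\epsilon .
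\]
Under the planted law, $\log g_{(S,a)}(x)\sim\mathcal N(a|x|^2/2,a|x|^2)$, so $\mathcal E$ has probability $1-O(\epsilon)$. Thus, outside a set of $Y$ of probability $O(\epsilon)$, its conditional probability is at least $1/2$. For such $Y$, each copy in Step 2 lands in $\mathcal E$ with probability at least $\frac12e^{-(a+\ell+I_1+\Delta)}$. Some copy does so with probability at least $1-\epsilon$.

Since $\gamma_{1/t}\ge\gamma_{\bs}/2$ pointwise, the value of that copy at $x$, divided by $L_y(x)$, is
\[
b\,g_{(S,a)}(x)\frac{\gamma_{1/t}(V)}{\gamma_\Sigma(E)}\ \ge\ \frac b2\,e^{-a-\ell}\,e^{\iota_1-\iota_2}\ \ge\ 1 .
\]
This copy has $t\le\|A\|^2+a$ and $|\theta|=t|x+V|\le t(1+\sqrt{d/\epsilon})$. Copies that violate these bounds can be discarded, which gives the stated range. Rescaling $\epsilon$ by a constant gives \eqref{eq:cover}. Each term is drawn and evaluated in polynomial time, so Theorem~\ref{thm:upper} and truncation give the sampler.
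\end{proof}

\section{Proofs of the Implications}

\begin{lemma}\label{lem:phi}
Let $\psi(v)=\min\{|v|,v^2\}$ and $u_i=\sigma_i/\bs$. Then $c\sum_i\psi(\log u_i)\le\Phi\le C\sum_i\psi(\log u_i)$. If each $\log\sigma_i$ changes by at most $v$, then $\Phi$ changes by at most $dv$.
\end{lemma}

\begin{proof}
The function $\psi$ is $2$-Lipschitz, and $\psi(\log u)\le C\varphi(u)$. So $\psi(\log u_i)\le C\varphi(D_i/\bs)+2\log(\sigma_i/D_i)$. Summing gives the lower bound on $\Phi$.

For the upper bound, let $\kappa=\max\{1,\frac1d\sum_i\min\{u_i,e\}\}$. The point $(\min\{\sigma_i,e\bs\}/\kappa)_i$ is feasible in \eqref{eq:phi}, so $2\Phi\le\sum_i(\log u_i-1)^++d\log\kappa$. Since $\sum_i\log u_i=0$, we have $d\log\kappa\le\sum_i(\min\{u_i,e\}-1-\log u_i)^+$. Each summand in both sums is at most $C\psi(\log u_i)$.

For the last claim, $e^{-v}D$ is feasible for the perturbed eigenvalues, and its objective value is at most $\Phi+dv$. The same holds with the roles exchanged.
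\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
(a) By Lemma~\ref{lem:phi}, both $\Phi_1$ and $\Phi_{32d}$ are within $32$ of $\Phi_0$. Apply Theorem~\ref{thm:linear} with $a=1$. The criterion follows from the first part of Lemma~\ref{lem:phi}. It holds in both oracle models, because the envelope is calibrated and the lower bound uses uniformly accurate oracles.

(b) Take $a=32d$. Then $\Sigma$ has $d-m$ eigenvalues $1/a$ and $m$ eigenvalues $1/(ar)$, where $r=1+s/32$. So $\bs=r^{-m/d}/a$ and $\bs\le\vartheta\le d\bs/(d-m)$. Hence
\[
\Phi_{32d}=\frac{d-m}2\log\frac1{a\vartheta}=\frac{m(d-m)}{2d}\log r-O(d).
\]
The main term has order $d\log d$. Apply both parts of Theorem~\ref{thm:linear}, and let $\delta\to0$ slowly.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noised}]
We have $Y/\sqrt2=AX_0+\xi''$, where $\xi''$ is standard Gaussian and $A$ is $\sqrt{32d}$ times the restriction to $d/2$ coordinates. The eigenvalues of $(A^\top A+32dI)^{-1}$ form two equal groups with ratio $2$. By Lemma~\ref{lem:phi}, $\Phi_{32d}=\Omega(d)$.

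Given $(X,Y)$, the law of $X_0$ is $p^q$ with $q=(8\sqrt d\,X,64d)$. Enlarge the oracle's range if necessary, and apply $\Sample$ to the algorithm's output. Lemma~\ref{lem:mult}, whose proof holds for any $\zeta,\beta\in(0,1)$, shows that this adds $\poly(d)$ queries and an arbitrarily small inverse-polynomial error. The result is a sampler for $X_0$ to which Theorem~\ref{thm:linear}(i) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Let $k=c\min\{\lambda,d\}$ with $c$ small. We may assume $k\ge1$. Theorem~\ref{thm:lower} gives an envelope with error $1/2$ and $N\le C\lambda dQ/\eta$. It suffices to show that $N\ge e^k/8$.

Let $U$ be uniform on the unit sphere of $e_1^\perp$, so that $L(U)=1$. Consider one term $g$ of the envelope. On the unit sphere, $g(x)=be^{\langle\theta,x\rangle}$ with $b\le(g(e_1)+g(-e_1))/2$. We claim that
\begin{equation}\label{eq:cap}
\E_U\min\{1,g(U)\}\le e^{-k}\big(2+\E_Ug(U)+e^{\lambda/2}b\big).
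\end{equation}
Let $\theta'$ be the component of $\theta$ in $e_1^\perp$, and let $u=\sqrt{2k/(d-1)}$. There are three cases.
\begin{itemize}
\item If $b\ge e^{-\lambda/4}$, the right side is at least one.
\item If $be^{|\theta'|u}\le e^{-k}$, the left side is at most $2e^{-k}$, by the upper bound on caps.
\item Otherwise $g\ge be^{2|\theta'|u}\ge e^{\lambda/4-2k}$ on the cap $\{\langle\theta',U\rangle\ge2u|\theta'|\}$, which has measure at least $e^{-Ck}$. So $\E_Ug(U)\ge e^k$, and the right side is at least one.
\end{itemize}
Sum \eqref{eq:cap} over the terms and take expectations. By \eqref{eq:cover}, the left side totals at least $1/2$. By \eqref{eq:mass} at $U$ and at $\pm e_1$, the right side totals at most $4Ne^{-k}$.
\end{proof}

\end{document}
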